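# When Is the Pareto Frontier of PAC Learning Attained?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiclass hypothesis class that is not PAC learnable still has a Pareto frontier of losses that learners can approach. Bressan et al. (2025a) showed that the $J$-cube dimensions of the class determine this frontier. We ask which of its points can be *reached*: when does a finite sample give loss at most $\boldsymbol z$, rather than $\boldsymbol z+\epsilon\mathbf 1$, with probability $1-\delta$? Classes with the same $J$-cube dimensions can differ in this respect.

We prove a dichotomy for every class over finitely many labels and every multi-objective guarantee. Meeting the guarantee exactly takes either $\mathcal O(\log\frac1\delta)$ examples or at least $\delta^{-\Omega(1)}$, and a finite family of new dimensions, the *$P$-cube dimensions*, decides which. For a single objective, and for per-label error rates, no finite sample suffices in the second case, so we obtain explicit characterizations of exact learnability. With two general objectives a third behavior appears, governed by the strong Erdős–Hajnal property. For one fixed guarantee over seven labels, a class built from the lines of the rational plane needs $\widetilde\Theta(\delta^{-4})$ examples. The same class over the algebraic closure of $\mathbb F_2$ is not exactly learnable at all.

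**Keywords:** Multiclass learning, partial learnability, Pareto frontier, confidence amplification, Erdős–Hajnal property

## 1. Introduction

PAC guarantees come with a slack $\epsilon>0$. In the classical setting the slack cannot be removed: except for trivial classes, no finite sample yields error zero. The fine-grained theory of Bressan et al. (2025a) replaces error zero by a vector $\boldsymbol z$ of targets for a vector $\boldsymbol w$ of costs, and characterizes the targets that can be met up to an arbitrarily small slack. Here it is no longer clear that the slack is needed. A fair coin, for instance, has error exactly $1/2$ on every binary problem.

Consider two classes of functions from $\mathbb N$ to $\{1,2,3\}$ under the 0-1 loss. The class $\mathcal H_1$ consists of all $\{1,2\}$-valued functions and the constant $3$. The class $\mathcal H_2$ consists of all functions that are $\{1,2\}$-valued outside one fixed point. The two classes have the same $J$-cube dimensions and the same optimal limiting error $1/2$. For $\mathcal H_1$, one example gives error at most $1/2$ with certainty. For $\mathcal H_2$, no number of examples gives error at most $1/2$ with high confidence, because the special point may be too rare to be seen. Thus a class can have a frontier without attaining it. To our knowledge, the question of when it does has not been studied.

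Our main result determines which guarantees can be met exactly at the usual cost of $\mathcal O(\log\frac1\delta)$ examples. A learner has two kinds of knowledge about a test point: a *shortlist* that probably contains its label, and a *longlist* that certainly does. The $P$-cube dimensions tell which combinations of such lists persist however much data is collected. For each persistent combination, every objective must be met either strictly on the shortlists or pointwise on the longlists. When this fails, the cost is at least polynomial in $1/\delta$.

Polynomial dependence on $1/\delta$ is normally removed by repetition and validation (Haussler et al., 1991). Validation, however, cannot certify an inequality that holds with equality. We show that polynomial costs of arbitrarily high degree occur, and that whether the cost is finite can depend on a Ramsey-type property of the class.

The main technical step is a learner whose shortlists and longlists always form a persistent combination. The eliminators of Bressan et al. (2025a) control each list separately and may err on rare points, so they do not suffice. We instead use an entropy decrement, as in the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012), together with the minimax theorem.

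**Organization.** Section 1.1 states the results. Section 2 introduces the list learner, and Section 3 proves the dichotomy. Section 4 treats single-objective and population-driven costs, and Section 5 treats the polynomial regime. Sections 6 and 7 discuss open problems and related work. The appendices contain the remaining proofs.

### 1.1. Main results

Let $\emptyset\ne\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal Y|=k<\infty$. A *guarantee* consists of costs $w_1,\dots,w_r:\mathcal Y^2\to[0,1]$ with $w_i(y,y)=0$ and a vector $\boldsymbol z\in[0,1]^r$. The first argument of a cost is the prediction, and costs extend bilinearly to distributions. A *die* is an element of $\Delta_{\mathcal Y}$. A predictor is a map $h:\mathcal X\to\Delta_{\mathcal Y}$, with loss vector $L_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}\,\boldsymbol w(h(x),y)$. A distribution is *realizable* if some member of $\mathcal H$ gives its labels almost surely.

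**Definition 1 (Exact learnability)** *For $\epsilon\ge0$, let $m(\epsilon,\delta)$ be the least sample size with which some randomized learner achieves $L_{\mathcal D}(h)\le\boldsymbol z+\epsilon\mathbf 1$ with probability at least $1-\delta$, for every realizable $\mathcal D$. The probability is over the sample and the learner's coins. The class is* exactly $(\boldsymbol w,\boldsymbol z)$-learnable *if $m(0,\delta)<\infty$ for all $\delta>0$.*

Asymptotic notation refers to $\epsilon,\delta\to0$, with constants depending on $\mathcal H,\boldsymbol w,\boldsymbol z$. We assume that the finite-valued maps defined from $\mathcal H$ in Appendix A are measurable, which is automatic on countable domains.

The class is *$(\boldsymbol w,\boldsymbol z)$-learnable* if $m(\epsilon,\delta)<\infty$ for all $\epsilon,\delta>0$. For $|J|\ge2$, the $J$-cube dimension $d_J(\mathcal H)$ is the supremum of $|X|$ over finite $X$ with $J^X\subseteq\mathcal H|_X$. Let $D_J(\boldsymbol w)$ be the set of $\boldsymbol z$ such that every $q\in\Delta_J$ admits a die $p$ with $\boldsymbol w(p,q)\le\boldsymbol z$. Bressan et al. (2025a, Theorem 4) prove that

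$$\mathcal H\text{ is }(\boldsymbol w,\boldsymbol z)\text{-learnable}\iff \boldsymbol z\in D_J(\boldsymbol w)\text{ whenever }d_J(\mathcal H)=\infty. \tag{1}$$

A *type* is a pair $t=(J_t,T_t)$ with $J_t\subseteq T_t\subseteq\mathcal Y$ and $T_t\neq\emptyset$. We call $J_t$ its shortlist and $T_t$ its longlist. A *profile* $P$ is a set of types, and $P^+=\{t\in P:J_t\ne\emptyset\}$. For a labeled sample $S$, let

$$T_S(x)=\{f(x):f\in\mathcal H\text{ is consistent with }S\}.$$

**Definition 2 ($P$-cube dimension)** *A family of points $(x_{t,a})_{t\in P^+,\,a\in[N]}$, not necessarily distinct, is* $P$-shattered *if every sample $S$ obtained by labeling each $x_{t,a}$ from $J_t$ satisfies the following.*

1. *For every $(t,a)$ we have $T_t\subseteq T_{S'}(x_{t,a})$, where $S'$ is $S$ without the example indexed by $(t,a)$.*
2. *For every $t\in P\setminus P^+$ there is a point $x$, which may depend on $S$, with $T_t\subseteq T_S(x)$.*

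*The* $P$-cube dimension *$d_P(\mathcal H)$ is the supremum of such $N$, or $0$ if there is none. We call $P$* persistent *if $d_P(\mathcal H)=\infty$.*

For $P=\{(J,J)\}$ with $|J|\geq2$, this is $d_J(\mathcal H)$. For $P=\{(\{0\},\{0,1\})\}$, it is a centered version of the star number of Hanneke and Yang (2015).

Let $\Omega_P=\{(t,y):t\in P,\ y\in T_t\}$ and $\Omega_P^\circ=\{(t,y):t\in P,\ y\in J_t\}$. Given dice $\boldsymbol p=(p_t)_{t\in P}$ and a distribution $Q$ on $\Omega_P$, write $w_i(\boldsymbol p,Q)=\sum_{t,y}Q(t,y)\,w_i(p_t,y)$.

**Definition 3 (Safe attainability)** *The dice $\boldsymbol p$ are* safe at $Q$ *if for every $i\in[r]$,*

$$w_i(\boldsymbol p,Q)<z_i\qquad\text{or}\qquad w_i(p_t,y)\le z_i\ \text{ for all }(t,y)\in\Omega_P .$$

*Let $D^{\rm safe}_P(\boldsymbol w)$ be the set of $\boldsymbol z$ for which every distribution $Q$ on $\Omega^\circ_P$ admits safe dice.*

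**Theorem 4 (Dichotomy for exact learning)** *Let $\mathcal H$ be any class and $(\boldsymbol w,\boldsymbol z)$ any guarantee. If*

$$\boldsymbol z\in\bigcap_{P\,:\,d_P(\mathcal H)=\infty}D^{\rm safe}_P(\boldsymbol w), \tag{2}$$

*then $m(0,\delta)=\mathcal O(\log\frac1\delta)$. Otherwise there is $c>0$ such that $m(0,\delta)\ge\delta^{-c}$ for all sufficiently small $\delta$.*

**Two explicit cases.** For a single cost $w$ and nonempty $J,T\subseteq\mathcal Y$, let $\mathrm V_J=\min_p\max_{y\in J}w(p,y)$ and $d_{J,T}=d_{\{(J,J),(\emptyset,T)\}}$. Thus $d_{J,T}$ is the size of the largest $J$-cube in which every labeling leaves all of $T$ possible somewhere.

**Theorem 5 (Single objective)** *A $(w,z)$-learnable class is exactly $(w,z)$-learnable if and only if $d_{J,T}(\mathcal H)<\infty$ whenever $\mathrm V_J=z<\mathrm V_T$. In that case $m(0,\delta)=\mathcal O(\log\frac1\delta)$. Otherwise $m(\epsilon,\delta)=\Omega(1/\epsilon)$ for all sufficiently small $\delta$.*

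The class $\mathcal H_2$ fails this condition with $J=\{1,2\}$ and $T=\{1,2,3\}$.

The population-driven cost $\boldsymbol w^{\rm p}$ has one objective for each label, namely $w^{\rm p}_i(\hat y,y)=\mathbb I\{y=i\ne\hat y\}$.

**Theorem 6 (Population-driven cost)** *A $(\boldsymbol w^{\rm p},\boldsymbol z)$-learnable class is exactly $(\boldsymbol w^{\rm p},\boldsymbol z)$-learnable if and only if no two distinct labels $i,j$ satisfy any of the following.*

- *(a) $z_i,z_j>0$, $\sqrt{z_i}+\sqrt{z_j}=1$, and $d_{\{i,j\}}(\mathcal H)=\infty$.*
- *(b) $z_i=0$, $z_j<1$, and the profile $\{(\{j\},\{i,j\})\}$ is persistent.*
- *(c) $z_i=z_j=0$, and two hypotheses agree at one point and take the values $i$ and $j$ at another.*

*In that case $m(0,\delta)=\mathcal O(\log\frac1\delta)$.*

**The polynomial regime.** Let $\mathcal R$ be a family of subsets of a countable set $\Gamma$. Let $\mathcal H_{\mathcal R}$ consist of all functions $\Gamma\times\mathbb N\to\{-1,0,1\}$ whose zero set is $R\times\mathbb N$ for some $R\in\mathcal R\cup\{\emptyset\}$. Say that $R$ *splits* $U$ if $U$ has points both inside and outside $R$.

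**Definition 7** *The family $\mathcal R$ has the* strong Erdős–Hajnal property *if the following holds for some $c>0$. For all finitely supported distributions $\mu$ on $\Gamma$ and $\nu$ on $\mathcal R$, there are $U\subseteq\Gamma$ and $\mathcal B\subseteq\mathcal R$ with $\mu(U),\nu(\mathcal B)\ge c$ such that $U$ is contained in all members of $\mathcal B$ or is disjoint from all of them. The property holds* with VC witnesses *if $U$ can be taken from a fixed family of finite VC dimension.*

Semialgebraic families of bounded complexity have this property (Alon et al., 2005). All families definable in distal structures have it with VC witnesses (Chernikov and Starchenko, 2018).

**Theorem 8** *There is a guarantee $(\boldsymbol w^\star,\boldsymbol z^\star)$ with two objectives and seven labels for which every $\mathcal H_{\mathcal R}$ is learnable and the following hold.*

1. *If $\mathcal R$ is closed under complements and $\mathcal H_{\mathcal R}$ is exactly learnable, then $\mathcal R$ has the strong Erdős–Hajnal property.*
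2. *If $\mathcal R$ has that property with VC witnesses, then $m(0,\delta)\le\delta^{-\mathcal O(1)}$.*

**Theorem 9** *For the same guarantee:*

1. *If $\mathcal R$ consists of the hyperplanes of $\mathbb Q^d$ with $d\ge2$, then $\Omega(\delta^{-2d})\le m(0,\delta)\le\mathcal O(\delta^{-2d}\log^3\frac1\delta)$.*
2. *If $\mathcal R$ consists of the lines of the plane over $\overline{\mathbb F}_2$, then $m(0,1/10)=\infty$.*

*The classes given by lines over $\mathbb Q$ and over $\overline{\mathbb F}_2$ have the same persistent profiles.*

## 2. Shortlisting

The upper bound in Theorem 4 rests on the following result, which does not involve the costs.

**Theorem 10 (Shortlisting)** *For every class $\mathcal H$ and every $\alpha\in(0,1)$, there are an integer $n_0$ and a randomized rule that maps $n_0$ examples to a persistent profile $P$ and a function $\tau:\mathcal X\to P$, with two properties.*

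1. *Every $f\in\mathcal H$ consistent with the examples satisfies $f(x)\in T_{\tau(x)}$ for all $x\in\mathcal X$.*
2. *For every realizable $\mathcal D$ we have $\mathbb P[y\notin J_{\tau(x)}]\le\alpha$, over the examples, the coins, and a fresh $(x,y)\sim\mathcal D$.*

Appendix A gives the proof; the idea is as follows. By the minimax theorem we may assume a prior on distributions. The longlist of $x$ is $T_S(x)$, and its shortlist consists of the labels with non-negligible posterior probability. At some bounded sample size, a few more examples are unlikely to shrink the longlists, and they barely reduce the posterior entropy. The labels of fresh points are then nearly independent. So every labeling of these points from their shortlists is possible and leaves the longlists intact, which is what Definition 2 requires.

## 3. Exact Fine-grained Learnability

**Proof of Theorem 4, upper bound.** Assume (2) and let $P$ be persistent. For fixed dice, the distributions at which they are safe form a relatively open subset of $\Delta(\Omega_P)$. These sets cover the compact set $\Delta(\Omega^\circ_P)$. By the Lebesgue number lemma there is $\rho\in(0,1)$ such that every $Q\in\Delta(\Omega_P^\circ)$ admits dice that are safe throughout the total variation ball of radius $\rho$ around $Q$. Since there are finitely many profiles, one $\rho$ serves all persistent ones.

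*Training.* Run the rule of Theorem 10 with $\alpha=\rho/16$ on $\lceil\log_2(2/\delta)\rceil$ independent samples, obtaining pairs $(P_j,\tau_j)$. Let $Q_j$ be the law of $(\tau_j(x),y)$ under $\mathcal D$. By the first property, $Q_j$ is supported on $\Omega_{P_j}$. By the second property and Markov's inequality, with probability at least $1-\delta/2$ some $Q_j$ is within $\rho/8$ of $\Delta(\Omega^\circ_{P_j})$.

With $\mathcal O(\log\frac1\delta)$ further examples, compute empirical estimates $\widehat Q_j$. With probability at least $1-\delta/2$, all of them are accurate to $\rho/8$.

*Prediction.* On these two events there are $j$ and $Q\in\Delta(\Omega^\circ_{P_j})$ with $\|\widehat Q_j-Q\|_{\rm TV}\le\rho/4$. Choose any such pair, and let $\boldsymbol p$ be safe throughout the ball around $Q$. That ball contains $Q_j$. Hence the predictor $h(x)=p_{\tau_j(x)}$ satisfies $L_{\mathcal D}(h)=\boldsymbol w(\boldsymbol p,Q_j)\le\boldsymbol z$. ∎

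For the lower bound we measure the effect of adding one rare example. For $Q\in\Delta(\Omega^\circ_P)$ and $\eta\in(0,1)$, define

$$g(\eta)=\min_{\boldsymbol p}\ \max_{i\in[r],\,(t,y)\in\Omega_P}\Big[(1-\eta)\,w_i(\boldsymbol p,Q)+\eta\,w_i(p_t,y)-z_i\Big].$$

**Lemma 11** *Let $P$ be persistent, $Q\in\Delta(\Omega_P^\circ)$ and $K=|\Omega_P|$. If $8K\delta<1$ and $n\ge\max\{1,m(\epsilon,\delta)\}$ is an integer, then*

$$g(\eta)\le\epsilon+8K\delta\eta\qquad\text{for }\eta=1/(2n).$$

*In particular, suppose that $g(\eta)\ge c\eta$ on $(0,1)$ for some $c\in(0,1]$. Then for $\delta\le c/(16K)$ we have $m(0,\delta)=\infty$ and $m(\epsilon,\delta)=\Omega(1/\epsilon)$.*

The proof is in Appendix B.

**Proof of Theorem 4, lower bound.** If (2) fails, choose a persistent $P$ and a $Q\in\Delta(\Omega^\circ_P)$ with no safe dice. Then $g>0$ on $(0,1)$. Indeed, dice witnessing $g(\eta)\le0$ would be safe: for each $i$ with $w_i(\boldsymbol p,Q)\ge z_i$, they would satisfy $w_i(p_t,y)\le z_i$ on all of $\Omega_P$.

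The function $g$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Section 2.6). Applying this to $x\mapsto1/g(1/x)$ gives an integer $b\ge2$ with $g(\eta)\ge\eta^b$ for small $\eta$.

For a suitable constant $n_1$ and small $\delta$, Lemma 11 now yields $(2n)^{1-b}\le8K\delta$ whenever $n\ge\max\{n_1,m(0,\delta)\}$. Therefore $m(0,\delta)=\Omega(\delta^{-1/(b-1)})$. ∎

## 4. Single-Objective and Population-Driven Costs

For these costs, a failure of safe attainability always produces a linear lower bound on $g$. We use (1) through the following observation: in a persistent profile, every shortlist $J_t$ of size at least two has $d_{J_t}(\mathcal H)=\infty$.

**Proof of Theorem 5.** Suppose that $\mathrm V_J=z<\mathrm V_T$ and $d_{J,T}(\mathcal H)=\infty$. By the minimax theorem, some $q\in\Delta_J$ has $w(p,q)\ge z$ for every die $p$. Let $Q$ be $q$ placed on the type $(J,J)$. Then $g(\eta)\ge\eta(\mathrm V_T-z)$, and Lemma 11 applies.

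Suppose now that there is no such pair, and let $P$ be persistent. By (1), $\mathrm V_{J_t}\le z$ for all $t\in P^+$. Moreover, $d_{J_t,T_{t'}}(\mathcal H)=\infty$ for all $t\in P^+$ and $t'\in P$. To see this, keep the points $x_{t,1},\dots,x_{t,N-1}$ of a $P$-shattered family. The point required by condition 2 is $x_{t',N}$ if $t'\in P^+$, and is inherited from $P$ otherwise.

Consequently, either $\mathrm V_{J_t}<z$ for all $t\in P^+$, or $\mathrm V_{T_t}\le z$ for all $t\in P$. In the first case the minimax dice of the shortlists are safe. In the second case those of the longlists are. Theorem 4 completes the proof. ∎

**Proof of Theorem 6.** Each condition gives a linear lower bound on $g$, and so rules out exact learning by Lemma 11.

For (a), use the single type $(\{i,j\},\{i,j\})$ and give $i,j$ the probabilities $\sqrt{z_i},\sqrt{z_j}$. Every die has $1-p(i)\ge\sqrt{z_i}$ or $1-p(j)\ge\sqrt{z_j}$. Adding a rare example with the corresponding label shows that $g(\eta)\ge\eta\sqrt{z_iz_j}$.

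For (b), put all mass on the label $j$. An optimal die satisfies $1-p(j)\le z_j+g(\eta)$ and $\eta\,p(j)\le g(\eta)$. Hence $g(\eta)\ge\eta(1-z_j)/2$.

For (c), let $y$ be the label on which the two hypotheses agree. Repeating the point of agreement shows that $\{(\{y\},\{y\}),(\emptyset,\{i,j\})\}$ is persistent. Every die misses $i$ or $j$ with probability at least $1/2$, so $g(\eta)\ge\eta/2$.

Conversely, assume that none of the conditions holds. Fix a persistent $P$ and $Q\in\Delta(\Omega^\circ_P)$, so that $P^+\neq\emptyset$. Since (c) fails, each longlist contains at most one label $i$ with $z_i=0$. If $T_t$ contains such a label, predict it on type $t$. Since (b) fails, every other $j\in J_t$ then has $z_j=1$.

For the remaining types we use Lemma 14 of Bressan et al. (2025a): for $|J|\geq2$, we have $\boldsymbol z\in D_J(\boldsymbol w^{\rm p})$ if and only if $\sqrt{z_i}+\sqrt{z_j}\ge1$ for all distinct $i,j\in J$. By (1) and the failure of (a), these inequalities are strict on $J_t$. So for some $\gamma>0$ there is a die with loss at most $(1-\gamma)\boldsymbol z$ against $Q(\cdot\mid t)$. Singleton shortlists and types of mass zero are immediate.

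The resulting dice meet the objectives with $z_i\in\{0,1\}$ pointwise and all other objectives strictly. They are therefore safe, and Theorem 4 applies. ∎

## 5. The Polynomial Regime

Let $\mathcal Y$ consist of $-1,0,1$ and four auxiliary labels $(b,s)\in\{0,1\}\times\{-1,1\}$. For $y\in\{-1,0,1\}$, set

$$w_1^\star\big((b,s),y\big)=\frac14+\frac{y-b}{16},\qquad w_2^\star\big((b,s),y\big)=\frac14+\frac{b\,\mathbb I\{y=0\}-sy}{16}.$$

All other entries are those of the 0-1 loss, and $\boldsymbol z^\star=(\frac14,\frac14)$. Against a distribution on $\{-1,0,1\}$ with mean $\sigma$, a die on the auxiliary labels with $\mathbb E b=|\sigma|$ and $s\sigma=|\sigma|$ meets both targets. By (1), every $\mathcal H_{\mathcal R}$ is learnable.

The difficulty arises when the observed signs look balanced. Since $\sigma$ may be of order $n^{-1/2}$, the first objective forces the learner to use $b=1$ on a set of comparable mass. Since $\sigma$ may be zero, the second objective forces this set to avoid the unseen zero set entirely. The next two lemmas, proved in Appendix C, make this precise.

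**Lemma 12** *Let $\delta\le1/10$ and let $n\ge\max\{1,m(0,\delta)\}$ be an integer. Let $\mu,\nu$ be finitely supported distributions on $\Gamma,\mathcal R$ with $\mu(R)\le\delta/n$ for all $R\in\operatorname{supp}\nu$. Then some $U\subseteq\operatorname{supp}\mu$ satisfies*

$$\mu(U)\ge\frac1{8\sqrt n}\qquad\text{and}\qquad\nu\{R:R\cap U\ne\emptyset\}\le9\delta .$$

**Lemma 13** *Let $\mathcal R$ have finite VC dimension, let $\mathcal U\subseteq2^\Gamma$, and let $\gamma\in(0,1]$ and $\delta<1/2$. Suppose that every nonempty sequence of at most $n$ points admits a random $U\in\mathcal U$ that always contains at least a $\gamma$ fraction of the sequence and is split by each $R\in\mathcal R$ with probability at most $\delta$. If $n\ge C\gamma^{-2}(\mathrm{VC}(\mathcal U)+\log\frac1\delta)$, where $C$ depends only on $\mathcal R$, then $m(0,2\delta)\le n$.*

**Proof of Theorem 8.** *Item 1.* Apply Lemma 12 with $\delta=1/10$, and put $\gamma=1/(10n)$. Whenever $\mu(R)\le\gamma$ throughout $\operatorname{supp}\nu$, some set of $\mu$-mass at least $\gamma$ is avoided with $\nu$-probability at least $1/10$.

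This implies that $\mathcal R$ has finite VC dimension. Indeed, on $M$ shattered points, a random subset of size $\lfloor\gamma M\rfloor$ avoids a set of density $\gamma$ with probability at most $(1-\gamma)^{\lfloor\gamma M\rfloor}$, which tends to zero.

Now let $\mu,\nu$ be arbitrary. By Haussler (1995), $\mathcal R$ is covered by $C'$ balls of radius $\gamma/2$ in the pseudometric $\mu(R\triangle R')$, with $C'$ independent of $\mu$. Some ball, with center $R_0$, has $\nu$-mass at least $1/C'$. Passing to complements if necessary, assume $\mu(R_0)\le1/2$.

Condition $\mu$ on $\Gamma\setminus R_0$ and $\nu$ on the ball. Every set in the ball then has mass at most $\gamma$. The first paragraph gives $U$ and $\mathcal B$ as in Definition 7, with original masses at least $\gamma/2$ and $1/(10C')$.

*Item 2.* The VC dimension of $\mathcal R$ is finite, because uniform distributions on $M$ shattered points and on their subsets give $c\le2^{-cM}$. Replace the witness family by its closure in the compact space $2^\Gamma$. This preserves its VC dimension.

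Fix a finitely supported $\mu$. For each finite subfamily of $\mathcal R$, the minimax theorem gives a random witness of mass at least $c$ that is split by each member with probability at most $1-c$. Being split by $R$ is an open condition. By weak compactness, one distribution over witnesses therefore works for all $R\in\mathcal R$.

Starting from the empirical measure of a sequence, draw such a witness, condition on it, and repeat for $h=\lceil c^{-1}\ln\frac1\delta\rceil$ rounds. The intersection of the witnesses has empirical mass at least $c^h=\delta^{\mathcal O(1)}$. It is split by $R$ only if every witness is, which has probability at most $\delta$. Intersections of $h$ witnesses have VC dimension $\mathcal O(h\log h)$, so Lemma 13 applies. ∎

**Proof of Theorem 9.** *Item 1, lower bound.* Let $n=\max\{1,m(0,\delta)\}$ and $M\ge n/\delta$. Take $\mu$ uniform on $[M]^d$ and $\nu$ uniform on the $dM$ axis-parallel hyperplanes that meet this grid. A set $U$ is contained in the product of its coordinate projections. By the AM–GM inequality it meets at least a $\mu(U)^{1/d}$ fraction of the hyperplanes. Lemma 12 gives $n\ge(9\delta)^{-2d}/64$.

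*Item 1, upper bound.* We use the partition theorem of Matoušek (1992). For a finite $G\subset\mathbb R^d$ and an integer $2\le s<|G|$, the set $G$ has a partition into classes of sizes in $[s,2s)$, each contained in a relatively open simplex, possibly of lower dimension, such that every hyperplane splits $\mathcal O((|G|/s)^{1-1/d})$ of the simplices.

Given a sequence of at most $n$ points, group its distinct points so that multiplicities within a group differ by a factor of at most two. Some group $G$ accounts for at least a $1/(1+\log_2n)$ fraction of the sequence. Let $\kappa=\lceil C_d\delta^{-d}\rceil$ for a large constant $C_d$.

If $|G|\le2\kappa$, let $U$ consist of the most frequent point of $G$; a singleton is never split. Otherwise take $s=\lfloor|G|/\kappa\rfloor$ and let $U$ be a uniformly random simplex of the partition. There are at least $\kappa/2$ simplices, so a hyperplane splits $U$ with probability $\mathcal O(\kappa^{-1/d})\le\delta$.

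In both cases $U$ contains at least a fraction $\gamma=1/(4\kappa(1+\log_2n))$ of the sequence. Simplices have bounded VC dimension, so Lemma 13 applies with $n=\mathcal O(\delta^{-2d}\log^3\frac1\delta)$.

*Item 2.* Suppose that $n$ examples suffice. For a large power of two $q$, take $\mu$ uniform on $\mathbb F_q^2$ and $\nu$ uniform on its $q^2+q$ lines. A random line contains a given point with probability $1/q$, and two given points with probability less than $1/q^2$. For the set $U$ of Lemma 12, the variance of $|R\cap U|$ is thus at most its mean $q\mu(U)$. By Chebyshev's inequality, $R$ avoids $U$ with probability at most $8\sqrt n/q$. For large $q$ this is below $1/10$, contradicting the lemma.

*Profiles.* For lines over any infinite field, a profile is persistent if and only if each of its types has $T_t\subseteq\{-1,0,1\}$ and either $0\notin J_t$ or $T_t=\{0\}$.

Indeed, a type with $0\in J_t$ and $T_t\neq\{0\}$ would require three distinct collinear points and a line through exactly two of them. Conversely, use one point of a parabola, repeated, for the type $(\{0\},\{0\})$. Use distinct further points of the parabola for everything else in Definition 2. Every labeling that must be realized has at most two distinct points labeled $0$, and every such labeling is realizable. ∎

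## 6. Discussion and Open Problems

**What the dimensions decide.** The $P$-cube dimensions characterize exact learning at logarithmic cost for all guarantees. For the costs of Section 4, they characterize exact learning at any cost. Theorem 9 shows that in general their finiteness cannot distinguish polynomial cost from infinite cost. We do not have a characterization of that distinction for arbitrary classes and guarantees.

**Open problems.** Does exact learnability always imply $m(0,\delta)\le\delta^{-\mathcal O(1)}$? This would turn Theorem 4 into a trichotomy between logarithmic, polynomial and infinite cost. We also do not know whether VC witnesses are needed in Theorem 8. Finally, the sample size in Theorem 10 is exponential in the largest finite $P$-cube dimension, and it would be useful to make it polynomial.

## 7. Further Related Work

The model and the dice-attainable regions come from Bressan et al. (2025a,b), whose characterizations allow a positive slack. So do the recent optimal bounds for multiclass and list learning of Pabbaraju (2026), and the theory of learning with multiple correct answers of Hanneke et al. (2026). Kalan and Kpotufe (2024) classify distribution-free rates in binary Neyman–Pearson classification over VC classes, including cases with zero excess risk. Their benchmark is the best feasible hypothesis, whereas ours is a fixed target for a class that may be unlearnable.

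Longlists express the certainty studied in reliable learning (Rivest and Sloan, 1988) and in perfect selective classification (El-Yaniv and Wiener, 2010). Blanc et al. (2025) show that the standard confidence amplification procedure fails under nasty noise. Theorem 9 rules out every procedure of logarithmic cost, in a noiseless setting.

Chernikov and Starchenko (2018) showed that point–line incidences over algebraically closed fields of positive characteristic fail the strong Erdős–Hajnal property. Our contribution here is the connection between that property and the attainment of a PAC guarantee. Related covering properties of set systems, with applications to learning, are studied by Dutta et al. (2022).

## References

N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *Journal of Combinatorial Theory, Series A*, 2005.

G. Blanc, Y. Huang, T. Malkin, and R. A. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.

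J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. A fine-grained characterization of PAC learnability. In *COLT*, 2025a.

M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. In *COLT*, 2025b.

A. Chernikov and S. Starchenko. Regularity lemma for distal structures. *Journal of the European Mathematical Society*, 2018.

K. Dutta, A. Ghosh, and S. Moran. Uniform brackets, containers, and combinatorial Macbeath regions. In *ITCS*, 2022.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

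D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 1995.

D. Haussler, M. Kearns, N. Littlestone, and M. K. Warmuth. Equivalence of models for polynomial learnability. *Information and Computation*, 1991.

M. M. Kalan and S. Kpotufe. Distribution-free rates in Neyman–Pearson classification. arXiv:2402.09560, 2024.

J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 1992.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

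## Appendix A. Learning to Shortlist

We prove Theorem 10. Let $\gamma=\alpha/(k+2)$, let the positive integer $N$ exceed every finite $P$-cube dimension of $\mathcal H$, and let $\ell=\lceil3^kN/\gamma\rceil$. Choose $\zeta>0$ with

$$(\ell+1)\zeta+\sqrt{\ell\zeta/2}\le\gamma^{\ell+1}.$$

Set $M=\ell\lceil(\ln k+k+2^k)/\zeta\rceil$ and $n_0=M+\ell$.

For a sample $S$, let $\mathcal T_S$ be the family of nonempty sets contained in $T_S(x)$ for some $x$. Both $T_S(x)$ and $\mathcal T_S$ can only shrink when $S$ is extended. Also, $\mathcal T_S\ne\emptyset$ if and only if $S$ is realizable.

The *view* of a tuple of points is the table that lists $\mathcal T_S$ for every sample $S$ obtained by labeling some of its positions. Tuples of a given length have finitely many possible views. A view determines the views of all subtuples, and it determines which partial labelings are realizable. Let $W(S,x)$ consist of the labels of $S$ and the view of the points of $S$ followed by $x$.

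### A.1. A finite family of rules

A rule is specified by an integer $0\le s\le M$ and a map $\lambda$ from the possible values of $W(S,x)$, with $|S|=s$, to subsets of $\mathcal Y$. It proceeds as follows.

1. Let $S$ be the first $s$ examples, and put $\tau_0(x)=\big(\lambda(W(S,x))\cap T_S(x),\ T_S(x)\big)$.
2. Call a type *heavy* if $\tau_0$ assigns it to at least $N$ of the next $\ell$ points.
3. Let $P$ consist of the heavy types and $P_0=\{(\emptyset,T):T\in\mathcal T_S\}$. If $P$ is not persistent, declare that no type is heavy and put $P=P_0$.
4. Put $\tau(x)=\tau_0(x)$ if this type is heavy, and $\tau(x)=(\emptyset,T_S(x))$ otherwise.

The profile $P_0$ is persistent, since the empty family is $P_0$-shattered for every $N$. So every rule outputs a persistent profile and has the first property of Theorem 10.

There are finitely many rules. By the minimax theorem and compactness of the simplex over rules, it suffices to prove the following. For every finitely supported prior on realizable distributions, some rule has $\mathbb P[y\notin J_{\tau(x)}]\le\alpha$.

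### A.2. A good rule for each prior

Draw $\mathcal D$ from the prior, and then draw examples independently from $\mathcal D$. The resulting sequence is exchangeable. Let $S_s$ be its first $s$ terms and $(x,y)$ a fresh term. The three quantities

$$H_s=H\big(y\mid W(S_s,x)\big),\qquad \mathbb E|T_{S_s}(x)|,\qquad\mathbb E|\mathcal T_{S_s}|$$

are nonnegative and nonincreasing in $s$. Here $H$ is Shannon entropy in nats, and its monotonicity follows because conditioning reduces entropy. Their sum is at most $\ln k+k+2^k$. Hence for some $s\le M$, each decreases by at most $\zeta$ between $s$ and $s+\ell$.

Fix this $s$ and write $S=S_s$. Let $\pi(\cdot\mid W)$ be the conditional law of $y$ given $W=W(S,x)$, and put

$$\lambda(W)=\{y:\pi(y\mid W)\ge\gamma\}.$$

These sets are nonempty because $\gamma<1/k$. Define $\lambda$ arbitrarily on values of probability zero.

**Claim 14** *With probability at least $1-\gamma$, the profile first formed in step 3 is persistent.*

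**Proof** Let $(x'_j,y'_j)_{j\le\ell}$ be the $\ell$ examples after $S$, and let $W_j=W(S,x'_j)$. Let $G$ consist of the labels of $S$ and the view of all $s+\ell$ points. It determines every $W_j$. Let $\mu_G$ be the conditional law of $\boldsymbol y'$ given $G$, and let $\nu_G=\prod_j\pi(\cdot\mid W_j)$.

By the chain rule and exchangeability,

$$H(\boldsymbol y'\mid G)\ge\sum_jH(y'_j\mid G,\boldsymbol y'_{-j})=\ell H_{s+\ell-1}.$$

Therefore

$$\mathbb E\,\mathrm{KL}(\mu_G\,\|\,\nu_G)=\ell H_s-H(\boldsymbol y'\mid G)\le\ell\zeta. \tag{3}$$

For $u\in\mathcal Y^\ell$, let $S^u$ extend $S$ by the examples $(x'_j,u_j)$, and let $S^u_{-j}$ omit the $j$-th of these. Call $u$ *good* if

$$\mathcal T_{S^u}=\mathcal T_S\qquad\text{and}\qquad T_{S^u_{-j}}(x'_j)=T_S(x'_j)\ \text{ for all }j.$$

Whether $u$ is good is determined by $u$ and $G$. By the choice of $s$, each of these $\ell+1$ equalities fails for $u=\boldsymbol y'$ with probability at most $\zeta$. Combining (3) with the inequalities of Pinsker and Jensen gives

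$$\mathbb E\,\nu_G(\text{not good})\le(\ell+1)\zeta+\sqrt{\ell\zeta/2}\le\gamma^{\ell+1}.$$

Every $u\in\prod_j\lambda(W_j)$ has $\nu_G(u)\ge\gamma^\ell$. By Markov's inequality, with probability at least $1-\gamma$ all such $u$ are good.

On this event, select $N$ of the indices $j$ for each heavy type with a nonempty shortlist. Any labeling of the selected points from their shortlists extends to some $u\in\prod_j\lambda(W_j)$, which is good. Removing examples only enlarges the sets of possible labels, so the two equalities defining goodness give conditions 2 and 1 of Definition 2, respectively. Thus $d_P(\mathcal H)\ge N$, and $P$ is persistent by the choice of $N$. ∎

The test label lies in $T_S(x)$ almost surely. It can therefore miss its shortlist in only three ways.

- It lies outside $\lambda(W(S,x))$. This has probability at most $k\gamma$.
- The type $\tau_0(x)$ is not heavy in step 2. There are at most $3^k$ types, so among $x,x'_1,\dots,x'_\ell$ at most $3^kN$ points have a type that occurs at most $N$ times. By exchangeability, this has probability at most $3^kN/(\ell+1)\le\gamma$.
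- Step 3 discards the heavy types. By Claim 14, this has probability at most $\gamma$.

The total is at most $(k+2)\gamma=\alpha$, which proves Theorem 10. ∎

## Appendix B. Lower Bound

**Proof of Lemma 11.** Fix $\zeta>0$ and a $P$-shattered family with $N$ large. Draw labels $u_{t,a}\sim Q(\cdot\mid t)$ independently, using any distribution on $J_t$ when $Q(t)=0$. Let $\mathcal D_u$ draw $t$ from the marginal of $Q$, draw $a\in[N]$ uniformly, and return $(x_{t,a},u_{t,a})$. Let $h$ be the output of the learner on $n$ examples from $\mathcal D_u$.

For $t\in P\setminus P^+$ and every $a\in[N]$, let $x_{t,a}$ denote the point that condition 2 of Definition 2 supplies for the labeling $u$. Define

$$p_t=\frac1N\sum_{a=1}^Nh(x_{t,a})\qquad(t\in P).$$

*The loss on $\mathcal D_u$.* Condition on the sampled indices, their labels, and the learner's coins. This fixes $h$ and $\boldsymbol w(\boldsymbol p,Q)$, while the unsampled labels remain independent. Each coordinate of $L_{\mathcal D_u}(h)$ then has variance at most $1/N$, and its mean is within $n/N$ of the corresponding $w_i(\boldsymbol p,Q)$. For large $N$, with probability at least $3/4$,

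$$\|L_{\mathcal D_u}(h)-\boldsymbol w(\boldsymbol p,Q)\|_\infty\le\zeta. \tag{4}$$

*Adding a rare example.* For $(t,y)\in\Omega_P$ and $a\in[N]$, let $\mathcal D'$ return $(x_{t,a},y)$ with probability $\eta$ and draw from $\mathcal D_u$ otherwise. If $t\notin P^+$, then $\mathcal D'$ is realizable by condition 2. If $t\in P^+$, it becomes realizable by condition 1 once $u_{t,a}$ is replaced by $y$, which moves it by at most $1/N$ in total variation.

Call $(t,y,a)$ *bad* for a predictor if its loss on $\mathcal D'$ is not bounded by $\boldsymbol z+(\epsilon+1/N)\mathbf 1$. For large $N$, the triple is bad for the learner trained on $\mathcal D'$ with probability at most $\delta+n/N\le2\delta$. As measures,

$$(\mathcal D')^n\ge(1-\eta)^n\,\mathcal D_u^n\ge\tfrac12\mathcal D_u^n.$$

So the triple is bad for $h$ with probability at most $4\delta$.

Let $f_{t,y}$ be the fraction of indices $a$ for which $(t,y,a)$ is bad for $h$. Then $\mathbb E\sum_{t,y}f_{t,y}\le4K\delta$. With probability at least $1/2$, every $f_{t,y}$ is therefore at most $8K\delta<1$.

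*Averaging.* Fix an outcome for which this event and (4) both hold. For each $(t,y)$ some index $a$ is not bad, and changing $a$ changes each loss by at most $\eta$. Averaging over $a$ gives

$$(1-\eta)\,w_i(\boldsymbol p,Q)+\eta\,w_i(p_t,y)\le z_i+\epsilon+8K\delta\eta+\zeta+1/N$$

for all $i$ and all $(t,y)\in\Omega_P$. Letting $N\to\infty$ and $\zeta\to0$ proves the first statement.

Under the hypotheses of the second statement, we get $c\eta\le\epsilon+c\eta/2$, that is, $4\epsilon n\ge c$. This is impossible for $\epsilon=0$, and it gives $n=\Omega(1/\epsilon)$ otherwise. ∎

## Appendix C. Exact Learning and Avoidance

**Proof of Lemma 12.** Fix $\zeta>0$. Let $\mathcal D_{\sigma,R}$ draw $v\sim\mu$ and a uniform $j\in[N]$. It labels $(v,j)$ by $0$ if $v\in R$, and otherwise by a fresh random sign with mean $\sigma$. Say that $h$ *succeeds* on this distribution if its loss is at most $\boldsymbol z^\star+\zeta\mathbf 1$.

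Drawing the sign of each point once and for all produces a realizable distribution. Samples from the two models can be coupled to agree unless a point repeats, which has probability at most $n^2/N$. By the variance argument for (4), the two losses of the output differ by $o(1)$ in probability as $N\to\infty$. For large $N$, the learner trained on $\mathcal D_{\sigma,R}$ therefore succeeds on it with probability at least $1-2\delta$.

Put $\sigma=1/(4\sqrt n)$ and train on $\mathcal D_{0,\emptyset}$. In total variation, the law of the sample is within $\frac12\sqrt{(1+\sigma^2)^n-1}<0.13$ of $\mathcal D_{\sigma,\emptyset}^n$. It is within $n\mu(R)\le\delta$ of $\mathcal D^n_{0,R}$ for each $R\in\operatorname{supp}\nu$.

The output thus fails on $\mathcal D_{0,\emptyset}$, $\mathcal D_{\sigma,\emptyset}$ and $\mathcal D_{0,R}$ with probabilities at most $2\delta$, $2\delta+0.13$ and $3\delta$, respectively. We have $4\delta+0.13+\frac13<1$. By Markov's inequality, some $h$ succeeds on the first two distributions, and on $\mathcal D_{0,R}$ for all $R$ outside a set of $\nu$-mass $9\delta$.

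Average $h(v,j)$ over $j\in[N]$. Let $b_v$ be the probability that the resulting die gives to the labels $(1,\pm1)$, and let $c_v$ be the probability that it gives to $\{-1,0,1\}$. We obtain three inequalities.

- On $\mathcal D_{0,\emptyset}$, the expected second cost is $1/4$ for auxiliary labels and at least $1/2$ for the others. Hence $\mathbb E_\mu c_v\le4\zeta$.
- On $\mathcal D_{\sigma,\emptyset}$, the expected first cost at $v$ is at least $\frac14+\frac{\sigma-b_v}{16}-\frac{c_v}2$. Hence $\mathbb E_\mu b_v\ge\sigma-48\zeta$.
- On $\mathcal D_{0,R}$, the expected second cost at $v$ is at least $\frac14+\frac{b_v\mathbb I\{v\in R\}}{16}-\frac{c_v}4$. Hence success implies $\sum_{v\in R}\mu(v)b_v\le32\zeta$.

Let $U=\{v\in\operatorname{supp}\mu:b_v\ge\sigma/4\}$, and take $\zeta<\frac{\sigma}{192}\min_{v\in\operatorname{supp}\mu}\mu(v)$. The second inequality gives $\mu(U)\ge\sigma/2=1/(8\sqrt n)$. The third gives $U\cap R=\emptyset$ whenever $h$ succeeds on $\mathcal D_{0,R}$. ∎

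**Proof of Lemma 13.** Let $R\times\mathbb N$ be the zero set of the target and $\mu$ the marginal on $\Gamma$. Put $\theta=\mu(R)$, $\sigma=\mathbb Ey$ and $\lambda=\gamma/100$. By uniform convergence for VC classes, with probability at least $1-\delta$ the following empirical quantities are all accurate to $\lambda$: the estimates $\hat\theta$ and $\hat\sigma$, the masses of all members of $\mathcal U$, and the masses of all symmetric differences of members of $\mathcal R\cup\{\emptyset\}$. Assume this event. The learner distinguishes three cases.

*Case 1: $\hat\theta\ge1/3$.* Choose $\widehat R\in\mathcal R$ consistent with the sample. Predict $0$ on $\widehat R\times\mathbb N$, and elsewhere predict $(1,s)$ with a fair sign $s$. Both losses are at most $(1-\theta)/4+\lambda\le1/4$.

*Case 2: $\hat\theta<1/3$ and $|\hat\sigma|\ge3\lambda$.* Use everywhere a die on the auxiliary labels with $s=\operatorname{sign}\hat\sigma$ and $\mathbb Eb=\min\{1,|\hat\sigma|+\lambda\}$. Then $|\sigma|\le\mathbb Eb\le2|\sigma|$ and $\theta\le1/2$. The two losses are

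$$\frac14+\frac{\sigma-\mathbb Eb}{16}\le\frac14\qquad\text{and}\qquad\frac14+\frac{\theta\,\mathbb Eb-|\sigma|}{16}\le\frac14 .$$

*Case 3: $\hat\theta<1/3$ and $|\hat\sigma|<3\lambda$.* Draw $U$ for the sequence of $\Gamma$-coordinates of the examples with nonzero labels. Then $\mu(U)\ge\gamma/2-\lambda\ge4\lambda\ge|\sigma|$. The set $U$ contains a point outside $R$, so it is disjoint from $R$ unless $R$ splits it, which has probability at most $\delta$. At $(v,j)$, predict $(\mathbb I\{v\in U\},s)$ with a fair sign $s$. When $U\cap R=\emptyset$, the two losses are

$$\frac14+\frac{\sigma-\mu(U)}{16}\le\frac14\qquad\text{and}\qquad\frac14+\frac{\mu(U\cap R)}{16}=\frac14 .$$

The total failure probability is at most $2\delta$. ∎
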